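# LOWER BOUNDS FOR SPECTRAL DECONVOLUTION ON ALMOST EVERY INTERVAL

Claude

*Autonomous unpublished manuscript*

Carrasco and Florens (2011) deconvolve a density by regularizing the singular value decomposition of the convolution operator. They state that constraining the estimate to be a density accelerates convergence. We study their estimators on $[0,r]$ with Lebesgue reference measures. For every square-integrable error density and almost every $r$, we bound from below the tail of the expansion of the uniform density in the singular basis. Nothing is assumed about the decay or the zeros of the characteristic function (CF).

If the error also has bounded support, it follows that no nonrandom monotone spectral filter estimates the uniform density with mean integrated square error (MISE) $O(n^{-1/2-\eta})$, $\eta>0$. The same limit applies to the constrained estimator, with any data-driven penalty, at every nonuniform density that is bounded away from zero and satisfies a nondegenerate source condition of order two. For errors of polynomial order $a>1/2$, zeros allowed, the best constrained rate at such densities is exactly $n^{-1/2}$ for almost every $r$, whereas the unconstrained estimator attains $n^{-4a/(6a+1)}$. An example shows that exceptional lengths $r$ do occur.

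## 1. INTRODUCTION

Let $Y_1,\dots,Y_n$ be independent copies of
$$Y=X+\varepsilon,$$
where $X$ and $\varepsilon$ are independent. The density $g$ of $\varepsilon$ is known and has CF $\Psi$. The density $f$ of $X$ is unknown and vanishes outside a known interval $I=[0,r]$. The density of $Y$ is $h=Tf$, where
$$T:L^2(I)\to L^2(\mathbb R),\qquad T\varphi=g*\varphi .$$

Carrasco and Florens (2011), henceforth CaF, estimate $f$ by Tikhonov regularization in the singular system $(\lambda_j,\varphi_j)$ of $T$. Under a source condition of order two, their basic bound on the MISE is $O(n^{-1/2})$. They describe two ways to improve it. One is to use another filter, such as spectral cut-off. The other is to minimize the Tikhonov criterion over densities. We prove limits on both that hold across error distributions.

The main result concerns the constant function $\mathbf 1$ on $I$. Let $N(\alpha)=\sum_j\lambda_j^2/(\lambda_j^2+\alpha)$. For every square-integrable $g$ and almost every $r$,
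$$N(\alpha)\sum_{\lambda_j^2\le\alpha}\langle\mathbf 1,\varphi_j\rangle^2\ \ge\ \alpha^{1+o(1)}\qquad(\alpha\to0).\tag{1.1}$$
The sum is a squared bias, and $N(\alpha)/(n\alpha)$ is the usual bound on the variance. Their product is thus at least of order $1/n$, up to a factor $\alpha^{o(1)}$, whatever the error. For every such $g$ with bounded support, we deduce that no nonrandom monotone filter improves on $n^{-1/2}$ by a power of $n$ when $f$ is uniform.

The constraint transfers this difficulty to densities that satisfy source conditions of all orders. The table gives the MISE at nonuniform densities that are bounded away from zero and satisfy a nondegenerate source condition of order two (Assumption 2). The first three rows hold for almost every $r$, and the last for every $r$.

| Error | Constrained, best penalty | Unconstrained, upper bound |
|---|---|---|
| Uniform, truncated normal | $n^{-1/2}$ | $n^{-4/7}$ |
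| Laplace, triangular, Epanechnikov | $n^{-1/2}$ | $n^{-8/13}$ |
| Order $a>1/2$ (Assumption 3) | $n^{-1/2}$ | $n^{-4a/(6a+1)}$ |
| Normal | $n^{-1/2+o(1)}$ | $n^{-2/3+o(1)}$ |

This ranking is the reverse of the one in CaF. We show that their Proposition 10 is incorrect. For errors of order $a$, almost every $r$, and densities bounded away from zero, we also find the exact range of source conditions in which it remains valid.

We now turn to earlier work. Boundary effects are known to limit smoothing splines (Rice and Rosenblatt, 1983) and surface splines (Johnson, 1998). Karvonen, Santin, and Wenzel (2025) relate source conditions for Sobolev kernels to boundary conditions. These analyses use an underlying differential operator or a specific kernel. A general error density provides neither, and Section 4 shows that their conclusions need not carry over at a given $r$.

For Tikhonov regularization on a convex set, Neubauer (1988) obtains the basic rate in general, and the higher rate under additional conditions on the constraint. Al-Ghattas (2026) shows that tightening a correct constraint can raise the risk of least squares when the noise is large. Here the loss is a power of $n$. Hall and Meister (2007) and Belomestny and Goldenshluger (2021) treat vanishing CFs with estimators that do not use the singular basis.

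Our proof of (1.1) borrows from Krein (1955) the idea of differentiating a truncated convolution equation with respect to the length of the interval; see Denisov (2006) for a survey. Identities (B.3) and (B.4) belong to that theory. To our knowledge, inequality (1.1) and its statistical consequences are new. The translation argument for Proposition 2 is in the spirit of Savaré (1998).

Section 2 describes the estimators. Section 3 gives the rates. Section 4 constructs an exceptional length, and Section 5 concludes. Auxiliary lemmas are in Appendix A, and the other proofs are in Appendix B.

## 2. METHOD

### 2.1. Intuition and Overview

Among densities on $I$, the penalty $\|\varphi\|^2$ differs from $\|\varphi-\mathbf 1/r\|^2$ by a constant. The constrained estimator therefore shrinks toward the uniform density. Its bias depends on the coefficients of $\mathbf 1$ as well as on those of $f$.

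Put $A=T^*T$ and
$$G=G_\alpha=(A+\alpha)^{-1},\qquad \chi_\alpha=G_\alpha\mathbf 1,\qquad M_\alpha=\langle\mathbf 1,\chi_\alpha\rangle .$$
The derivative of $M_\alpha$ with respect to $r$ is $\alpha\chi_\alpha(r)^2$. We show that this derivative is $\alpha^{o(1)}$ for almost every $r$ and dyadic $\alpha$. So $\chi_\alpha$ has a peak of height about $\alpha^{-1/2}$ at each endpoint. The operator resolves only about $N(\alpha)$ directions, so the peak cannot be much narrower than $1/N(\alpha)$. This explains the form of (1.1).

**Example 1 (Exponential error)**
Let $g(x)=e^{-x}$ for $x>0$, and let $\kappa=(1+1/\alpha)^{1/2}$. Then
$$\chi_\alpha(x)=\frac1{1+\alpha}\left[1+\frac{\cosh\kappa(x-r/2)}{\alpha\{\kappa\sinh(\kappa r/2)+\cosh(\kappa r/2)\}}\right].$$
The peaks have height $\alpha^{-1/2}$ and width $\alpha^{1/2}$. Moreover, $M_\alpha\to r+2$ and $\|\chi_\alpha\|^2\sim\alpha^{-1/2}$.

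### 2.2. Estimators

Functions on $I$ are extended by zero, and $\|\cdot\|$ is the $L^2$ norm. Constants $c,C>0$ may depend on $f$, $g$, and $r$. We write $\asymp$ for a two-sided bound with such constants.

**Assumption 1.** $g\in L^2(\mathbb R)$ and $f\in L^2(I)$.

This assumption is maintained throughout. In the notation of CaF, $\pi_X$ is the indicator of $I$ and $\pi_Y=1$. Their Assumptions 1, 2, and 4 then hold, and $h$ is bounded and continuous.

The operator $A$ has kernel $K(x-x')$, where $K(x)=\int g(y)g(y+x)\,dy$ is continuous, even, and nonnegative. We have $\lambda_0\le1$ and $\sum\lambda_j^2=r\|g\|^2$. The operator $T$ is injective, because functions on $I$ have entire Fourier transforms and $\Psi\neq0$ near zero. Hence $N(\alpha)\to\infty$ as $\alpha\to0$, and $N(\alpha)\le C/\alpha$.

Let $\widehat{T^*h}(x)=n^{-1}\sum_ig(Y_i-x)$, as in equation (2.8) of CaF, and consider
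$$\|T\varphi\|^2-2\langle\widehat{T^*h},\varphi\rangle+\alpha\|\varphi\|^2.\tag{2.1}$$
The minimizer over $L^2(I)$ is $\hat f_\alpha=G\,\widehat{T^*h}$. The minimizer over the set $\mathcal D$ of densities in $L^2(I)$ is denoted $\hat f^{\mathcal D}_\alpha$. We write $f^{\mathcal D}_\alpha$ for the latter when $\widehat{T^*h}$ is replaced by $T^*h$. The source condition of order $\beta$ is
$$\sum_j\langle f,\varphi_j\rangle^2/\lambda_j^{2\beta}<\infty.\tag{2.2}$$

The constrained estimator is the projection of $\hat f_\alpha$ on $\mathcal D$ in the norm $\|y\|_\alpha^2=\|Ty\|^2+\alpha\|y\|^2$. Projections are nonexpansive. With $Z=\widehat{T^*h}-T^*h$, it follows that
$$\alpha\|\hat f^{\mathcal D}_\alpha-f^{\mathcal D}_\alpha\|^2\le\langle Z,G_\alpha Z\rangle .\tag{2.3}$$
We also have
$$nE\langle Z,y\rangle^2=\int(Ty)^2h-\langle Ty,h\rangle^2\le C\|Ty\|^2,\qquad nE\langle Z,G_\alpha Z\rangle\le CN(\alpha).\tag{2.4}$$

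Let $P$ be the orthogonal projection on functions with integral zero, and let $A_0=PAP$ on that subspace. Put
$$G_0=(A_0+\alpha)^{-1}P=G-M_\alpha^{-1}\langle\chi_\alpha,\cdot\,\rangle\chi_\alpha .$$
Under the single constraint $\int\varphi=1$, the minimizer of (2.1) is $f+b_\alpha+\nu_\alpha$, where
$$b_\alpha=-\alpha G_0f,\qquad \nu_\alpha=G_0Z .$$

**Assumption 2.**
(a) $f$ is bounded away from zero on $I$ and is not constant.
(b) $f=Aw$ for some $w\in L^2(I)$ with $\int w\ne0$.

Part (b) is condition (2.2) with $\beta=2$, with one hyperplane removed.

**LEMMA 1.**
*(a) If (2.2) holds with $0<\beta\le1$, then $\|f_\alpha^{\mathcal D}-f\|^2=O(\alpha^\beta)$.*

*(b) If (2.2) holds with $\beta=1$, then $\|b_\alpha\|_\infty\to0$. If $f$ is also bounded away from zero, then $f^{\mathcal D}_\alpha=f+b_\alpha$ for small $\alpha$.*

*(c) Under Assumption 2, $\|b_\alpha\|\asymp\alpha\|\chi_\alpha\|/M_\alpha$ as $\alpha\to0$.*

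*(d) For every $g$ and $r$, the density $\varphi_0/\int\varphi_0$ satisfies Assumption 2, and it satisfies (2.2) for all $\beta$.*

Part (a) is a standard bound. Part (d) shows that Assumption 2 can always be met.

## 3. ASYMPTOTIC PROPERTIES

Whenever a statement holds for almost every $r$, the excluded null set depends only on $g$.

### 3.1. Coefficients of the Uniform Density

We call $g$ *smooth* if $\Psi(t)=O(|t|^{-m})$ for every $m$.

**PROPOSITION 1.** *Let $g$ be any square-integrable density. Then $M_\alpha=\alpha^{o(1)}$ for every $r$, and (1.1) holds for almost every $r$. If $g$ is smooth, (1.1) holds for every $r$.*

The factor $\alpha^{o(1)}$ can be removed for a large class of errors.

**Assumption 3.** For some $a>1/2$, $\Psi$ is continuously differentiable and
$$|\Psi(t)|+|\Psi'(t)|\le C(1+|t|)^{-a}.$$
The set where $|\Psi(t)|\ge c(1+|t|)^{-a}$ has measure at least $c$ in every interval of length $C$.

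The zeros of $\Psi$ need not be periodic or simple. The exponential, uniform, and symmetrically truncated normal and Laplace laws have $a=1$. The Laplace, triangular, and Epanechnikov laws have $a=2$. We write $\gamma=1/(2a)\in(0,1)$.

**PROPOSITION 2.** *Under Assumption 3, for almost every $r$,*
$$N(\alpha)\asymp\alpha^{-\gamma},\qquad M_\alpha\asymp1,\qquad\|\chi_\alpha\|^2\asymp\alpha^{\gamma-1},\qquad\sum_{\lambda_j^2\le\alpha}\langle\mathbf 1,\varphi_j\rangle^2\asymp\alpha^{1+\gamma}.$$
*For exponential and Laplace errors, this holds for every $r$.*

In particular, the exponent in (1.1) cannot be improved.

### 3.2. Rate of the Bias

**COROLLARY 1.** *Let Assumption 2 hold.*

*(a) For almost every $r$, $\|f^{\mathcal D}_\alpha-f\|^2\ge\alpha^{1+o(1)}/N(\alpha)$.*

*(b) If $g$ is smooth, then $\|f^{\mathcal D}_\alpha-f\|^2=\alpha^{1+o(1)}$ for every $r$.*

*(c) Under Assumption 3, $\|f^{\mathcal D}_\alpha-f\|^2\asymp\alpha^{1+\gamma}$ for almost every $r$.*

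*In the setting of (c), suppose instead of Assumption 2 that $f$ is bounded away from zero and satisfies (2.2) with $0<\beta\le1+\gamma$. Then $\|f^{\mathcal D}_\alpha-f\|^2=O(\alpha^\beta)$.*

Under Assumption 2, the unconstrained squared bias is $O(\alpha^2)$. For smooth errors the constraint therefore halves the exponent. By Lemma 1(a), this is the largest possible loss.

Proposition 10 of CaF uses $T^*\hat h$ in place of $\widehat{T^*h}$, where $\|\hat h-h\|=O(\delta)$. For $\beta\le2$ and $\alpha=\delta^{2/(\beta+1)}$, it asserts that the constrained squared error is $O(\alpha^\beta)$. By (2.3), that estimator lies within $O(\delta/\sqrt\alpha)=O(\alpha^{\beta/2})$ of $f_\alpha^{\mathcal D}$. So, whatever $\hat h$ is used, the assertion is equivalent to $\|f^{\mathcal D}_\alpha-f\|^2=O(\alpha^\beta)$.

If $g$ has bounded variation, then $\Psi(t)=O(1/|t|)$ and $N(\alpha)=O(\alpha^{-1/2})$; see Lemma A.2. The assertion with $\beta=2$ then fails for almost every $r$. Under Assumption 3 and for almost every $r$, it holds for all densities bounded away from zero and satisfying (2.2) if and only if $\beta\le1+1/(2a)$. The faulty step in the proof in CaF is the claim that a correct constraint cannot slow the bias.

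### 3.3. Rate of the MISE

We allow the constrained estimator to use the best penalty for each sample:
$$\mathcal R_n=E\inf_{\alpha>0}\|\hat f^{\mathcal D}_\alpha-f\|^2 .$$
A lower bound on $\mathcal R_n$ applies to every data-driven choice of $\alpha$.

**PROPOSITION 3.** *Let Assumption 2 hold.*

*(a) If $g$ has bounded support, then for almost every $r$ and every $\eta>0$,*
$$\limsup_{n\to\infty}n^{1/2+\eta}\,\mathcal R_n=\infty .$$

*(b) Under Assumption 3, $\mathcal R_n\asymp n^{-1/2}$ for almost every $r$.*

*(c) If $g$ is normal, then $\mathcal R_n=n^{-1/2+o(1)}$ for every $r$.*

*The rates in (b) and (c) are attained by nonrandom penalties.*

For comparison, (2.4) and Assumption 2(b) give the familiar bound
$$E\|\hat f_\alpha-f\|^2\le\alpha^2\|w\|^2+CN(\alpha)/(n\alpha);\tag{3.1}$$
see Bissantz, Hohage, Munk, and Ruymgaart (2007). Its minimum is $O(n^{-4a/(6a+1)})$ in case (b) and $n^{-2/3+o(1)}$ in case (c). The ordinary $L^2$ projection of $\hat f_\alpha$ on $\mathcal D$ is a density and keeps these rates. The loss comes from placing the constraint inside the criterion.

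Next consider the filters
$$\hat f_\omega=\sum_j\omega_j\lambda_j^{-2}\langle\widehat{T^*h},\varphi_j\rangle\varphi_j,\qquad1\ge\omega_0\ge\omega_1\ge\dots\ge0,$$
with nonrandom weights. They include Tikhonov, iterated Tikhonov, spectral cut-off, and Landweber iteration with step at most one. Let $\mathcal R_n'=\inf_\omega E\|\hat f_\omega-f\|^2$.

**PROPOSITION 4.** *Let $f$ be uniform on $I$. The following hold for almost every $r$.*

*(a) If $g$ has bounded support, then $\limsup_n n^{1/2+\eta}\mathcal R'_n=\infty$ for every $\eta>0$.*

*(b) Under Assumption 3, $\mathcal R_n'\asymp n^{-1/2}$.*

Propositions 3 and 4 concern these families of estimators. They are not minimax bounds over all estimators.

## 4. CASE WITH AN EXCEPTIONAL LENGTH

Example 1 might suggest that the peaks are local features of the endpoints and are present for every $r$. However, the two endpoints can interact through the error distribution.

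**PROPOSITION 5.** *Let $r=1$ and $1/2<a<3/4$. There is a density $g$ with bounded support that satisfies Assumption 3 and for which $\mathbf 1$ is in the range of $A$. For this $g$, we have $\mathcal R_n=O(n^{-4a/(6a+1)})$ under Assumption 2, and $\mathcal R_n'=O(n^{-4a/(6a+1)})$ at the uniform density.*

The exponent exceeds $1/2$. Hence "almost every" cannot be replaced by "every" in the general statements of Propositions 1–4. For this error, the exact rate is $n^{-1/2}$ at almost every length, although the singular values have the same order at all lengths.

## 5. CONCLUSION

On almost every interval, the singular basis of any square-integrable error density represents constants with limited accuracy. For errors with bounded support or of polynomial order, this prevents monotone filters from improving on the exponent $1/2$ at the uniform density. The constrained estimator has the same limit at every density satisfying Assumption 2. For errors of polynomial order and for normal errors, it is then better to regularize first and project afterward.

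We have not treated other reference measures, multivariate data, or densities that vanish inside $I$. The periodized operator in Example 2 of CaF is also outside our scope, since constants are eigenfunctions of it.

## APPENDIX A: Auxiliary Results

We write $\mathcal F$ for the Fourier transform and $\|\cdot\|_{-a}$ for the norm of $H^{-a}(\mathbb R)$. Let $g_x=g(\cdot-x)$ and $k_x=T^*g_x=K(x-\cdot)$. For a measure $\mu$ on $(0,1]$, put
$$R_\mu(\alpha)=\int\frac{u}{u+\alpha}\,d\mu(u).$$

**LEMMA A.1.** *(a) If $R_\mu\asymp N$, then $\mu((\alpha,2\alpha])\ge\alpha^{o(1)}N(\alpha)$ along some sequence $\alpha\to0$.*

*(b) If $R_\mu(\alpha)\asymp\alpha^{-\kappa}$ with $0<\kappa<1$, then $\mu((\alpha,\Lambda\alpha])\asymp\alpha^{-\kappa}$ for some fixed $\Lambda$.*

**Proof.** (a) Let $m_k=\mu((2^{-k},2^{1-k}])$. Then $\sum m_k=\infty$ and $\sum2^{-k}m_k<\infty$. So $p=\limsup k^{-1}\log_2m_k$ lies in $[0,1]$, and
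$$R_\mu(2^{-k})\le\sum_{i\le k}m_i+2^{k+1}\sum_{i>k}2^{-i}m_i\le2^{(p+o(1))k}.$$
For $p<1$ the last sum is bounded by a geometric series, and for $p=1$ by a constant. Take a subsequence along which the upper limit $p$ is attained.

(b) We have $\mu((\alpha,1])\le2R_\mu(\alpha)$ and $\int_{u\le\alpha}u\,d\mu\le2\alpha R_\mu(\alpha)$. Hence
$$R_\mu(\alpha)\le2L^{-1}R_\mu(\alpha/L)+\mu((\alpha/L,L\alpha])+2R_\mu(L\alpha).$$
The outer terms are at most $C(L^{\kappa-1}+L^{-\kappa})\alpha^{-\kappa}$. Take $L$ large and $\Lambda=L^2$. ∎

**LEMMA A.2.** *If $\Psi(t)=O(|t|^{-a})$ with $a>1/2$, then $N(\alpha)=O(\alpha^{-\gamma})$. Under Assumption 3, $\|g*y\|\asymp\|y\|_{-a}$ for $y$ supported in any fixed bounded interval, and $N(\alpha)\asymp\alpha^{-\gamma}$.*

**Proof.** The Bessel kernel, whose Fourier transform is $(1+t^2)^{-a/2}$, is positive and integrable. Multiply it by $\rho*\rho$, where $\rho$ is an even $C^\infty$ density with small support, and normalize. The result is a density $g_\circ$, with support as short as we wish, such that
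$$\mathcal Fg_\circ(t)\asymp(1+|t|)^{-a},\qquad|(\mathcal Fg_\circ)'(t)|\le C(1+|t|)^{-a}.$$

We use the Logvinenko–Sereda theorem (see Kovrijkine, 2001). If a set $S$ has measure at least $c$ in every interval of length $C$, then $\int|\mathcal Fu|^2\le C'\int_S|\mathcal Fu|^2$ for all $u\in L^2$ supported in a fixed bounded interval. Apply it to $u=g_\circ*y$ and the set in Assumption 3. This gives $\|y\|_{-a}\le C\|g*y\|$. The reverse bound uses only $\Psi(t)=O(|t|^{-a})$.

The embedding $L^2(I)\to H^{-a}(\mathbb R)$ is adjoint to the restriction $H^a(\mathbb R)\to L^2(I)$. The singular values of the latter are of exact order $j^{-a}$ (Edmunds and Triebel, 1996, Ch. 3). The claims on $N$ follow from the min-max principle. ∎

Let $\mu$ put mass $nE\langle Z,\varphi_j\rangle^2/\lambda_j^2$ at $\lambda_j^2$, for each $j$. Define $\mu_0$ in the same way from the eigensystem of $A_0$. Then
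$$R_\mu(\alpha)=nE\langle Z,GZ\rangle,\qquad R_{\mu_0}(\alpha)=nE\langle Z,G_0Z\rangle,\qquad nE\|\nu_\alpha\|^2=\int\frac{u\,d\mu_0(u)}{(u+\alpha)^2}.\tag{A.1}$$

**LEMMA A.3.** *Let $f$ be bounded away from zero on $I$. If $g$ has bounded support or satisfies Assumption 3, then $R_\mu\asymp R_{\mu_0}\asymp N$ as $\alpha\to0$.*

**Proof.** The upper bounds follow from (2.4). Let $I'=[r/4,3r/4]$. We first show that
$$\int(Ty)^2h\ge c\|Ty\|^2\qquad(y\in L^2(I')).\tag{A.2}$$
The function $Ty$ vanishes outside the closed set $\operatorname{supp}g+I'$, on which $h$ is continuous and positive. This proves (A.2) when $g$ has bounded support. Under Assumption 3, differentiating $\Psi\,\mathcal Fy$ gives
$$\Big(\int u^2(Ty)(u)^2\,du\Big)^{1/2}\le C(\|y\|_{-a}+\|xy\|_{-a})\le C\|Ty\|.$$
So half of $\|Ty\|^2$ lies in a fixed compact set, and (A.2) follows again.

Let $(\lambda_j',\varphi_j')$ and $N'$ be the singular system and effective dimension of $T$ restricted to $L^2(I')$. In the formula $\langle Z,GZ\rangle=\sup_y\{2\langle Z,y\rangle-\|y\|_\alpha^2\}$, restrict $y$ to $L^2(I')$. By (2.4), (A.2), and Bessel's inequality,
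$$R_\mu(\alpha)\ge\sum_j\frac{c\lambda_j'^2-\langle T\varphi_j',h\rangle^2}{\lambda_j'^2+\alpha}\ge cN'(\alpha)-\|h\|^2.$$
If $y_1,y_2$ are the restrictions of $y$ to the two halves of $I$, then $\|Ty\|^2\le2\|Ty_1\|^2+2\|Ty_2\|^2$. Each half is a translate of $I'$, so the min-max principle gives $N\le4N'$. Finally,
$$R_\mu-R_{\mu_0}=nE\langle\chi_\alpha,Z\rangle^2/M_\alpha\le C,$$
because $\|T\chi_\alpha\|^2\le M_\alpha$. The lemma follows since $N\to\infty$. ∎

**LEMMA A.4.** *Let Assumption 2 hold. Along a sequence $n\to\infty$, let $\alpha\to0$ with $n\alpha^2\ge n^\zeta$ for some $\zeta>0$. Put $v=N(\alpha)/(n\alpha)$ and $S=E\|\nu_\alpha\|^2$. Then*
$$\mathcal R_n\ge cS^3/v^2-Cv^2/\|b_\alpha\|^2-O(n^{-2}).$$

**Proof.** Write $b=b_\alpha$ and $\nu=\nu_\alpha$. Let
$$V=\langle Z,GZ\rangle/\alpha,\qquad Q=\inf_{\theta\ge0}\|\theta b+\nu\|^2 .$$
Then $Q\le\|\nu\|^2\le V$.

*Moments.* The variable $V$ is the squared norm of an average of $n$ independent centered vectors, each of norm at most $C/\alpha$. Hence $EV\le Cv$ and
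$$EV^2\le3(EV)^2+C(n\alpha)^{-2}EV\le Cv^2.$$
Let $U=\langle\nu,b\rangle/\|b\|$, so that $Q=\|\nu\|^2-U^2+U_+^2$. If $EU^2\le S/2$, then $EQ\ge S/2$. Otherwise, $EU=0$ and Hölder's inequality give
$$EU_+^2\ge\tfrac14(E|U|)^2\ge\frac{(EU^2)^3}{4EU^4}\ge cS^3/v^2.$$
Since $S\le Cv$, we have $EQ\ge cS^3/v^2$ in both cases.

*Penalties $\alpha'\ge\alpha$.* Fix $\alpha_0$ so small that $\|b_{\alpha'}\|_\infty\le\frac12\inf_If$ for all $\alpha'\le\alpha_0$. On $[\alpha,\alpha_0]$ the bias is $\|b_{\alpha'}\|$, which increases with $\alpha'$. The norm of a penalized minimizer is nonincreasing in the penalty. So for $\alpha'\ge\alpha_0$ the bias is at least $\|f\|-\|f^{\mathcal D}_{\alpha_0}\|$. This constant is positive, because
$$\|Tb_{\alpha_0}\|^2+\alpha_0\|f^{\mathcal D}_{\alpha_0}\|^2\le\alpha_0\|f\|^2,\qquad b_{\alpha_0}\ne0 .$$
For small $\alpha$, the bias is therefore at least $\|b\|$ for all $\alpha'\ge\alpha$. By (2.3), the stochastic error is at most $\sqrt V$ for all these $\alpha'$. On the event $\{V\le\|b\|^2/4\}$, it follows that
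$$\|\hat f^{\mathcal D}_{\alpha'}-f\|^2\ge\|b\|^2/4\ge Q.$$

*Penalties $\alpha'=\theta\alpha$ with $0<\theta<1$.* We use the resolvent identity for proximal maps. Let $J(p)$ minimize (2.1) over $\mathcal D$, with $\alpha\|\varphi-p\|^2$ as the penalty. The map $J$ is nonexpansive in $L^2$. Comparing first-order conditions shows that $\hat f^{\mathcal D}_{\alpha'}=J((1-\theta)\hat f^{\mathcal D}_{\alpha'})$. Therefore
$$\|J((1-\theta)f)-f\|\le2\|\hat f^{\mathcal D}_{\alpha'}-f\|.$$
Also, $J((1-\theta)f)$ is the $\|\cdot\|_\alpha$ projection on $\mathcal D$ of $\phi=f+\theta b+\nu$. Let $\Delta$ be the supremum over $\theta$ of the $L^2$ distance between $\phi$ and this projection. Then
$$\|\hat f^{\mathcal D}_{\alpha'}-f\|^2\ge Q/8-\Delta^2/4.$$

*The remainder.* Compare the projection with the density $\phi_+/\int\phi_+$. Since $\|\phi\|\le C/\alpha$, we obtain
$$\Delta\le C\alpha^{-3/2}\,\|\nu\,1\{\nu<-c\}\|,\qquad c=\tfrac12\inf_If .$$
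From $(A+\alpha)\nu=Z-\langle\chi_\alpha,Z\rangle/M_\alpha$ we get
$$\alpha\nu(x)=\frac1n\sum_i\{F_x(Y_i)-EF_x(Y)\},\qquad F_x=g_x-T(G_0k_x+\chi_\alpha/M_\alpha).$$
Because $0\le G_0\le G$, we have $\|F_x\|\le C$ and $\|G_0k_x+\chi_\alpha/M_\alpha\|\le C\alpha^{-1/2}$. Since $g_x\ge0$, the summands are bounded below by $-C\alpha^{-1/2}$. Their variance is bounded. The one-sided Bernstein inequality gives
$$\Pr\{\nu(x)<-c\}\le\exp(-c'n\alpha^2)$$
uniformly in $x$. Moreover, $\nu(x)\ge-C\alpha^{-3/2}$. Hence $E\Delta^2=O(n^{-2})$.

Combine the two ranges of penalties, and use $E[Q\,1\{V>\|b\|^2/4\}]\le4EV^2/\|b\|^2$. ∎

## APPENDIX B: Proofs

**Proof of Lemma 1.** (a) The function $f^{\mathcal D}_\alpha$ is the $\|\cdot\|_\alpha$ projection of $f-\alpha Gf$ on $\mathcal D$, and $f\in\mathcal D$. Hence $\|f_\alpha^{\mathcal D}-f\|^2\le\alpha\langle f,Gf\rangle=O(\alpha^\beta)$.

(b) Write $f=T^*\psi$. The function $(A+\alpha)b_\alpha+\alpha f$ is constant, and $\int b_\alpha=0$. So
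$$\|Tb_\alpha\|^2+\alpha\|b_\alpha\|^2=-\alpha\langle\psi,Tb_\alpha\rangle .$$
Thus $\|Tb_\alpha\|\le C\alpha$ and $\|b_\alpha\|^2\le C\alpha$. Up to an additive constant, $b_\alpha=-T^*(\psi+Tb_\alpha/\alpha)$. The operator $T^*$ maps bounded sets to equicontinuous sets. Convergence in $L^2$ therefore implies uniform convergence.

(c) We have $G_0f=Gf-\langle\mathbf 1,Gf\rangle\chi_\alpha/M_\alpha$ and $Gf\to w$. Since $\int w\ne0$,
$$1+\|G_0f\|\asymp1+\|\chi_\alpha\|/M_\alpha .$$
Both terms "1" can be dropped, because $\|G_0f\|\ge\|Pf\|/2>0$ for $\alpha\le1$, and $\|\chi_\alpha\|/M_\alpha\ge r^{-1/2}$.

(d) Since $K\ge0$, the function $|\varphi_0|$ also maximizes the Rayleigh quotient, so it is a continuous eigenfunction. Since $K>0$ near zero, its zero set is both open and closed in $I$, and hence empty. If it were constant, then $\int_{x-r}^xK$ would be constant on $I$. This would give $K(r)=K(0)$, that is, $g_r=g$, which is impossible. Finally, $w=f/\lambda_0^2$ has a positive integral. ∎

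**Proof of Proposition 1.** Throughout, $p$ is one of the two functions $p(x)=1$ and $p(x)=x$.

*Step 1: quadratic forms.* For every $\psi\in L^2(\mathbb R)$,
$$\langle p,Gp\rangle\le\|\psi\|^2+\alpha^{-1}\|p-T^*\psi\|^2,$$
because the left side is the minimum of the right side over $\psi$. Choose $t_0>0$ such that $|\Psi|\ge1/2$ on $[-t_0,t_0]$. Let $\rho$ be an even Schwartz function whose Fourier transform is supported in this interval and equals one near zero. Then $\rho*p=p$.

Let $L=\alpha^{-\eta}$ and $F=\rho*(p1_{[-L,L]})$. On $I$ we have $|F-p|=O(\alpha)$. Dividing $\mathcal FF$ by $\overline\Psi$ shows that $F=T^*\psi$ on $I$, with $\|\psi\|^2\le CL^3$. Since $\eta>0$ is arbitrary,
$$\langle p,G_\alpha p\rangle\le\alpha^{o(1)}.\tag{B.1}$$
Together with $M_\alpha\ge r/(1+\alpha)$, this proves the first assertion.

*Step 2: upper bounds at the endpoint.* Define
$$e_p(\alpha)=\alpha(Gp)(r)=p(r)-\langle k_r,Gp\rangle,\qquad W(\alpha)=\frac{K(0)-\langle k_r,Gk_r\rangle}{\alpha}.$$
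Expanding the squares gives $\alpha W=\|g_r-TGk_r\|^2+\alpha\|Gk_r\|^2$. In particular, $\|Gk_r\|^2\le W$. We claim that, along $\alpha=2^{-k}$,
$$|e_p(\alpha)|\le\alpha^{1/2+o(1)},\qquad W(\alpha)\le\alpha^{o(1)}N(\alpha).\tag{B.2}$$

Let $D=\sum_j\log(1+\lambda_j^2/\alpha)$. Enlarge $I$ by $(r,r+z]$. The Schur complement of $A+\alpha$ in the enlarged operator is $\alpha+B$. Here $B\ge0$ acts on $L^2(r,r+z)$ and has the continuous kernel $K(x-x')-\langle k_x,Gk_{x'}\rangle$.

Block inversion shows that $\langle p,Gp\rangle$ increases by $\langle q,(\alpha+B)^{-1}q\rangle$, where $q(x)=p(x)-\langle k_x,Gp\rangle$. Likewise, $D$ increases by $\log\det(1+B/\alpha)$. Since $\operatorname{tr}B=z\alpha W+o(z)$, both quantities are nondecreasing in $r$, with right derivatives
$$\partial_r\langle p,Gp\rangle=e_p^2/\alpha,\qquad\partial_rD=W.\tag{B.3}$$

Fix $0<r_0<r_1$. On $[r_0,r_1]$ we have $c\le D\le C/\alpha$ for $\alpha\le1$. By (B.1) at $r_1$ and by (B.3),
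$$\int_{r_0}^{r_1}\Big(\frac{e_p^2}{\alpha}+\frac WD\Big)dr\le\alpha^{o(1)}+\log(C/\alpha).$$
For each $\eta>0$, the sum over $\alpha=2^{-k}$ of $\alpha^\eta(e_p^2/\alpha+W/D)$ is therefore finite for almost every $r$. Also, $D\le\{1+\log(1+1/\alpha)\}N$. Letting $\eta\to0$ along a sequence proves (B.2) for almost every $r$.

Now let $g$ be smooth and let $r$ be arbitrary. Then $T^*$ maps $L^2$ boundedly into every $C^m(I)$. For each $\eta>0$ and large $m$, the Gagliardo–Nirenberg inequality gives $\|F\|_\infty\le C\|F\|^{1-\eta}\|F\|_{C^m}^\eta$. We apply it twice.

For $F=\alpha Gp=p-T^*TGp$, (B.1) gives $\|F\|\le\alpha^{1/2+o(1)}$ and $\|F\|_{C^m}\le\alpha^{o(1)}$. This yields the bound on $e_p$. For $F=\alpha Gk_r=T^*(g_r-TGk_r)$, we have
$$F(r)=\alpha W,\qquad\|F\|\le\alpha\sqrt W,\qquad\|F\|_{C^m}\le C\sqrt{\alpha W}.$$
This yields $W\le C\alpha^{-\eta}$. So (B.2) holds for every $r$.

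*Step 3: a lower bound at the endpoint.* Let $\xi=Gp$ with $p(x)=x$. Suppose first that $K$ is continuously differentiable. Differentiating the equations for $\chi_\alpha$ and $\xi$ gives, on $I$,
$$\alpha\chi_\alpha'+K'*\chi_\alpha=0,\qquad\alpha\xi'+K'*\xi=1 .$$
Multiply the first by $\xi$ and the second by $\chi_\alpha$, integrate, and add. The convolution terms cancel because $K'$ is odd. Thus $M_\alpha=\alpha[\chi_\alpha\xi]_0^r$.

By reflection, $\chi_\alpha(0)=\chi_\alpha(r)$ and $\xi(0)=r\chi_\alpha(r)-\xi(r)$. Hence
$$\alpha M_\alpha=e_1(2e_x-re_1).\tag{B.4}$$
For fixed $\alpha$, both sides are continuous under uniform convergence of positive definite kernels. Smoothing $K$ by a normal density therefore extends (B.4) to every $g\in L^2$. By (B.2) and $M_\alpha\ge r/2$,
$$|e_1(\alpha)|=\alpha^{1/2+o(1)}\qquad(\alpha=2^{-k}).\tag{B.5}$$

*Step 4: localization in the spectrum.* Fix $0<\eta<1/2$ and an integer $m>2/\eta$. Let $\alpha$ be dyadic, and let $\Lambda$ be a power of two with $\Lambda\asymp\alpha^{-\eta/m}$. Put $\alpha_i=\alpha\Lambda^i$ for $-1\le i\le m$. By partial fractions,
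$$\prod_{i=0}^m\frac{\alpha_i}{u+\alpha_i}=\sum_{i=0}^mc_i\frac{\alpha_i}{u+\alpha_i},\qquad c_i=\prod_{0\le l\le m,\ l\ne i}(1-\Lambda^{i-l})^{-1}.$$
The same identity holds with every $\alpha_i$ replaced by $\alpha_{i-1}$. We have $c_0\to1$ and $|c_i|\le C\Lambda^{-i}$. Consider
$$\Gamma=\sum_{i=0}^mc_i\{e_1(\alpha_i)-e_1(\alpha_{i-1})\}.$$
By (B.5), every term other than $c_0e_1(\alpha)$ is at most $\alpha^{1/2+o(1)}\Lambda^{-1/2}$ in absolute value. So $|\Gamma|=\alpha^{1/2+o(1)}$.

On the other hand, $e_1(\alpha)=1-\langle k_r,G_\alpha\mathbf 1\rangle$. Hence $\Gamma=\langle k_r,H(A)\mathbf 1\rangle$, where
$$H(u)=\frac1u\Big(\frac{\alpha_m}{u+\alpha_m}-\frac{\alpha_{-1}}{u+\alpha_{-1}}\Big)\prod_{i=0}^{m-1}\frac{\alpha_i}{u+\alpha_i}.$$
This function satisfies
$$0\le H(u)\le\frac1{u+\alpha_{-1}}\Big(\frac{\alpha_m}{u+\alpha_m}\Big)^m .$$
The Cauchy–Schwarz inequality gives
$$\Gamma^2\le W(\alpha_{-1})\sum_j\Big(\frac{\alpha_m}{\lambda_j^2+\alpha_m}\Big)^{2m}\langle\mathbf 1,\varphi_j\rangle^2 .$$

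By (B.2) and $N(\alpha/\Lambda)\le\Lambda N(\alpha)$, the sum is at least $\alpha^{1+\eta+o(1)}/N(\alpha)$. This lower bound exceeds $\alpha^3$ for small $\alpha$. Since $\alpha_m\asymp\alpha^{1-\eta}$, the terms with $\lambda_j^2>\alpha^{1-2\eta}$ contribute only $O(\alpha^{2m\eta})=O(\alpha^4)$. Therefore
$$\sum_{\lambda_j^2\le\alpha^{1-2\eta}}\langle\mathbf 1,\varphi_j\rangle^2\ge\alpha^{1+\eta+o(1)}/N(\alpha).$$

Given a small $\tau$, take the largest dyadic $\alpha$ with $\alpha^{1-2\eta}\le\tau$. Since $N(\alpha)\le(\tau/\alpha)N(\tau)$, the left side of (1.1) at $\tau$ is at least
$$\tau^{(2+\eta)/(1-2\eta)-1+o(1)}.$$
Letting $\eta\to0$ completes the proof. ∎

**Proof of Proposition 2.** The claim on $N$ is in Lemma A.2. Translate $I$ to $[-s,s]$, where $s=r/2$.

Let $\mathcal H_s$ be the closure of $L^2[-s,s]$ in $H^{-a}(\mathbb R)$. Give it the inner product $[y,y']=\langle g*y,g*y'\rangle$, with norm $|\cdot|$. By Lemma A.2, this norm is equivalent to $\|\cdot\|_{-a}$, uniformly for bounded $s$.

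The functionals $\int y$ and $\int xy$ are continuous on $\mathcal H_s$. Let $\chi^s$ and $\xi^s$ represent them, and put $m_0(s)=|\chi^s|^2$ and $m_1(s)=|\xi^s|^2$. Both functions are nondecreasing. By Lebesgue's differentiation theorem, almost every $s$ satisfies
$$m_i(s+z)-m_i(s-z)=O(z)\qquad(z\downarrow0,\ i=0,1).\tag{B.6}$$
Fix such an $s$.

*Translations.* Let $\tau_v$ denote translation by $v$. If $|v|\le s''-s'$, then $\tau_v\chi^{s'}\in\mathcal H_{s''}$ and $[\tau_v\chi^{s'},\chi^{s''}]=m_0(s')$. So
$$|\tau_v\chi^{s'}-\chi^{s''}|^2=m_0(s'')-m_0(s').\tag{B.7}$$
Put $\nabla=\tau_z-\tau_{-z}$. By (B.6) and (B.7), $|\nabla\chi^s|^2\le Cz$. The operator $\nabla$ is skew for $[\cdot,\cdot]$, and
$$[\xi^{s+z},\nabla\chi^s]=2z\,m_0(s),\qquad[\xi^{s-z},\nabla\chi^s]=-\int\nabla\xi^{s-z}=0 .$$
Subtract these identities. Since $|\xi^{s+z}-\xi^{s-z}|^2=m_1(s+z)-m_1(s-z)\le Cz$, the Cauchy–Schwarz inequality gives $|\nabla\chi^s|^2\ge cz$.

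*Frequencies.* For $d\sigma=|\Psi\,\mathcal F\chi^s|^2dt/2\pi$, we have shown that $\int\sin^2(tz)\,d\sigma\asymp z$. Averaging over $z\in[0,1/L]$ gives $\sigma(|t|>L)\le C/L$. It follows that $\int_{|t|\le L}t^2d\sigma\le CL$. Taking $z=\eta/L$, with $\eta$ small and fixed, now gives
$$\sigma(|t|>L)\asymp1/L\qquad(L\to\infty).\tag{B.8}$$
By the equivalence of norms, the same averaging proves the upper bound for the measure $(1+t^2)^{-a}|\mathcal F\chi^s|^2dt$.

*Approximation.* The functions $\varphi_j/\lambda_j$ form an orthonormal basis of $\mathcal H_s$. The coordinates of $\chi^s$ in this basis are $\langle\mathbf 1,\varphi_j\rangle/\lambda_j$. In particular, $M_\alpha\to m_0(s)\in(0,\infty)$. Let $\mu_1$ put mass $\langle\mathbf 1,\varphi_j\rangle^2/\lambda_j^4$ at $\lambda_j^2$. Minimizing in each coordinate gives
$$\alpha R_{\mu_1}(\alpha)=\min_{y\in L^2[-s,s]}\{|\chi^s-y|^2+\alpha\|y\|^2\}.\tag{B.9}$$
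We show that this minimum is of exact order $z=\alpha^\gamma$.

For $|t|>1/z$ we have $|\Psi|^2\le C\alpha$. So every $y$ satisfies
$$\sigma(|t|>1/z)\le2|\chi^s-y|^2+C\alpha\|y\|^2 .$$
With (B.8), this gives the lower bound.

For the upper bound, let $\rho$ be a $C^\infty$ density supported in $[-1,1]$. Put $\rho_z=z^{-1}\rho(\cdot/z)$ and $y=\rho_z*\chi^{s-z}$. Averaging (B.7) gives $|y-\chi^s|^2\le Cz$. Moreover,
$$\|y\|^2\le Cz^{-2a}\|\chi^{s-z}-\chi^s\|_{-a}^2+C\int\min\{(1+t^2)^a,z^{-2a}\}\frac{|\mathcal F\chi^s|^2}{(1+t^2)^a}\,dt\le Cz^{1-2a}.$$
The last step uses (B.7), the tail bound after (B.8), and $2a>1$. Since $\alpha z^{-2a}=1$, the minimum is at most $Cz$.

*Conclusion.* We have shown that $R_{\mu_1}(\alpha)\asymp\alpha^{\gamma-1}$. Now
$$\|\chi_\alpha\|^2=\int\frac{u^2\,d\mu_1}{(u+\alpha)^2}\le R_{\mu_1}(\alpha),\qquad\sum_{\lambda_j^2\le\alpha}\langle\mathbf 1,\varphi_j\rangle^2=\int_{u\le\alpha}u^2d\mu_1\le2\alpha^2R_{\mu_1}(\alpha).$$
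Lemma A.1(b), applied at $\alpha$ and at $\alpha/\Lambda$, gives the matching lower bounds.

For exponential and Laplace errors, $m_i(s)$ is the minimum of $\int|\mathcal FF/\Psi|^2dt/2\pi$ over all extensions $F$ of $x^i$ from $[-s,s]$. Up to a change of scale, this integral is $\int(F^2+F'^2)$ or $\int(F^2+2F'^2+F''^2)$. The minimum over each outer half-line is a fixed quadratic form in the boundary data. So $m_i$ is a polynomial in $s$, and (B.6) holds everywhere. ∎

**Proof of Corollary 1.** We have
$$\alpha^2\|\chi_\alpha\|^2\ge\frac14\sum_{\lambda_j^2\le\alpha}\langle\mathbf 1,\varphi_j\rangle^2 .$$
So (a) follows from Lemma 1(b, c) and Proposition 1. For smooth $g$, Lemma A.2 gives $N(\alpha)=\alpha^{o(1)}$, and Lemma 1(a) gives the upper bound in (b). Part (c) follows from Lemma 1(b, c) and Proposition 2.

In the last assertion we may take $\beta\ge1$, by Lemma 1(a). Then $|\langle\chi_\alpha,f\rangle|\le(M_\alpha\langle f,Gf\rangle)^{1/2}\le C$. Hence
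$$\|b_\alpha\|^2\le2\alpha^2\|Gf\|^2+C\alpha^2\|\chi_\alpha\|^2=O(\alpha^\beta+\alpha^{1+\gamma}).\qquad∎$$

**Proof of Proposition 3.** We use the notation of Lemma A.4. By (2.3) and (2.4), for small $\alpha$,
$$E\|\hat f^{\mathcal D}_\alpha-f\|^2\le2\|b_\alpha\|^2+Cv.\tag{B.10}$$

(a) We may take $\eta\le1$. By Lemmas A.1(a) and A.3 and by (A.1), there is a sequence $\alpha\to0$ along which $S\ge\alpha^{o(1)}v$. The ratio $S/v$ does not depend on $n$. Choose
$$n=\lceil\alpha^{-\eta}N(\alpha)^2/\alpha^2\rceil .$$
Eventually $\alpha^{-2}\le n\le C\alpha^{-5}$ and $n\alpha^2\ge\alpha^{-\eta}$, so Lemma A.4 applies. Corollary 1(a) gives $v/\|b_\alpha\|^2\le\alpha^{\eta+o(1)}$. Therefore
$$\mathcal R_n\ge\alpha^{o(1)}v=\alpha^{\eta/2+o(1)}n^{-1/2}\ge n^{-1/2-\eta/4+o(1)}.$$

(b) By Lemmas A.1(b) and A.3 and by (A.1), $S\asymp v\asymp\alpha^{-1-\gamma}/n$. Also, $\|b_\alpha\|^2\asymp\alpha^{1+\gamma}$. Set $\alpha^{1+\gamma}=Ln^{-1/2}$, so that $n\alpha^2$ grows like a positive power of $n$. Lemma A.4 gives
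$$\mathcal R_n\ge(c-C/L^2)v-O(n^{-2}).$$
For $L$ large and fixed, this is the lower bound. The upper bound is (B.10).

(c) Taking $\alpha=n^{-1/2}$ in (B.10) gives the upper bound. For the lower bound, it is enough to prove that
$$nS\ge\alpha^{-1+o(1)}.\tag{B.11}$$
Indeed, Lemma A.4 with $\alpha=n^{-1/2+\eta}$ and Corollary 1(b) then give $\mathcal R_n\ge n^{-1/2-\eta+o(1)}$ for every small $\eta>0$.

After translating and rescaling, let $g$ be standard normal. Fix a small $\zeta>0$. By Proposition 1,
$$\sum_{\lambda_j^2\le\alpha}\langle\mathbf 1,\varphi_j\rangle^2=\alpha^{1+o(1)},$$
where the upper bound holds because the sum is at most $2\alpha M_\alpha$. Hence, for small $\alpha$, each of the intervals $(\alpha^{1+i\zeta/3},\alpha^{1+(i-1)\zeta/3}]$, $i=1,2,3$, contains an eigenvalue of $A$.

In the span of three corresponding eigenfunctions, choose a unit vector $y$ with $\int y=\langle Ty,h\rangle=0$. Then $\langle Z,y\rangle=\langle\nu_\alpha,(A+\alpha)y\rangle$. It follows that
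$$4\alpha^2nS\ge\int(Ty)^2h,\qquad\|Ty\|^2\ge\alpha^{1+\zeta}.$$

Write $Ty(u)=e^{-u^2/2}F(u)$. The $k$th Taylor coefficient of $F$ is at most $Cr^k/k!$ in absolute value. Let $F_d$ be its Taylor polynomial of degree $d=\lceil\zeta\log(1/\alpha)\rceil$. Since $\int u^{2k}e^{-u^2}du\le2\,k!$, the norm of $F-F_d$ in $L^2(e^{-u^2})$ is $O(\alpha^2)$.

By the Hermite recurrences, the operator $u\,d/du$ has norm at most $2d$ on polynomials of degree at most $d$ in $L^2(e^{-2u^2})$. Dilation by $\sqrt2$ thus has norm at most $2^d$ on that space, and
$$\int F_d^2e^{-u^2}\le\sqrt2\,4^d\int F_d^2e^{-2u^2}.$$
Since $h(u)\ge ce^{-u^2}$, we obtain
$$\|Ty\|^2\le C\alpha^{-2\zeta}\Big\{\int(Ty)^2h+\alpha^4\Big\}.$$
So $nS\ge c\alpha^{-1+3\zeta}$, which proves (B.11). ∎

**Proof of Proposition 4.** The MISE of $\hat f_\omega$ is
$$\sum_j(1-\omega_j)^2\langle f,\varphi_j\rangle^2+\sum_j\omega_j^2\lambda_j^{-4}E\langle Z,\varphi_j\rangle^2 .$$
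Fix $\alpha$. By monotonicity, either $\omega_j\le1/2$ whenever $\lambda_j^2\le\alpha$, or $\omega_j>1/2$ whenever $\lambda_j^2>\alpha$. Hence, for every $\Lambda>1$,
$$4\mathcal R_n'\ge\min\Big\{r^{-2}\sum_{\lambda_j^2\le\alpha}\langle\mathbf 1,\varphi_j\rangle^2,\ \frac{\mu((\alpha,\Lambda\alpha])}{n\Lambda\alpha}\Big\}.$$

For (a), use Lemma A.3 and take the sequence from Lemma A.1(a), with $\Lambda=2$ and $n=\lceil N(\alpha)^2/\alpha^2\rceil$. By Proposition 1, both terms are at least $n^{-1/2+o(1)}$.

For (b), Proposition 2 and Lemmas A.1(b) and A.3 bound the minimum below by $c\min\{\alpha^{1+\gamma},\alpha^{-1-\gamma}/n\}$. Take $\alpha^{1+\gamma}=n^{-1/2}$. With this $\alpha$, the Tikhonov filter has MISE at most
$$\alpha^2\|\chi_\alpha\|^2/r^2+CN(\alpha)/(n\alpha)=O(n^{-1/2}).\qquad∎$$

**Proof of Proposition 5.** Take $g_\circ$ from the proof of Lemma A.2, supported in $[-1/4,1/4]$, and put $K_\circ=g_\circ*g_\circ$. For an integer $m\ge2$, let
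$$g=\frac1m\sum_{k=0}^{m-1}g_\circ(\cdot-k).$$
Its CF is $\mathcal Fg_\circ$ times a nonzero trigonometric polynomial, so Assumption 3 holds. On $[-1,1]$,
$$mK(x)=\sum_{k\in\mathbb Z}K_\circ(x-k)-\frac1m\{K_\circ(x-1)+K_\circ(x+1)\}.$$
Thus $mA=A_{\rm per}-A_1/m$, where neither $A_{\rm per}$ nor $A_1$ depends on $m$.

The operator $A_{\rm per}$ is a circular convolution with eigenvalues $|\mathcal Fg_\circ(2\pi j)|^2\asymp(1+|j|)^{-2a}$. It fixes $\mathbf 1$ and maps $L^2(I)$ isomorphically onto the periodic Sobolev space of order $2a$. The operator $A_1$ maps $L^2(I)$ boundedly into $H^{2a}(I)$. Both operators preserve symmetry about $1/2$.

A symmetric $F\in H^{2a}(I)$ satisfies $F(0)=F(1)$. The derivative of its periodic extension is therefore the periodic extension of $F'\in H^{2a-1}(I)$. Since $0<2a-1<1/2$, extension by zero is bounded on $H^{2a-1}(I)$ (Lions and Magenes, 1972, Ch. 1, Sect. 11). So $F$ belongs to the periodic space of order $2a$, with norm at most $C\|F\|_{H^{2a}(I)}$.

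It follows that $B=A_{\rm per}^{-1}A_1$ is bounded on the symmetric functions in $L^2(I)$. For $m>\|B\|$, the function
$$w_1=m\sum_{k\ge0}(B/m)^k\mathbf 1$$
belongs to $L^2(I)$ and solves $Aw_1=\mathbf 1$.

Consequently $\|\chi_\alpha\|\le\|w_1\|$. Under Assumption 2, Lemma 1(c) gives $\|b_\alpha\|=O(\alpha)$. Bound (B.10), and bound (3.1) at the uniform density, are then both $O(\alpha^2+\alpha^{-1-\gamma}/n)$. Taking $\alpha=n^{-1/(3+\gamma)}$ gives the rate $n^{-4a/(6a+1)}$. ∎
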